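\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Exact optimality conditions in hyperbolic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Naldi and Plaumann gave an algebraic condition that is necessary for optimality in a hyperbolic program. We give a system of real polynomial equations that is necessary and sufficient, with no genericity assumption. At a point of multiplicity $m$ in $n$ variables, the multipliers are the coefficients of a sparse arc of degree less than $2^{\min(m,n-1)}$. This yields an explicit exact dual. The exponential is optimal: up to polynomial factors, $2^{\min(m,n-1)}$ is the worst-case number of values of the hyperbolic polynomial needed to certify optimality. For programs of degree $d$ with a bounded optimal set, we also locate a minimizer of largest multiplicity $m$ among at most $(d-m+1)^{n-1}$ algebraic points.
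\end{abstract}

\maketitle

\section*{Introduction}

Optimality in a strictly feasible semidefinite program can always be certified by a polynomial identity: one exhibits a dual matrix in factored form. Ramana \cite{Ram} constructed an exact dual for all semidefinite programs, and deduced that semidefinite feasibility lies in $\mathrm{NP}\cap\mathrm{coNP}$ in the real number model (see also \cite{Pat}).

This paper asks for such certificates in \emph{hyperbolic programming}. A real form $f$ of degree $d$ in $n$ variables is \emph{hyperbolic} with respect to $e\in\RR^n$ if $f(e)\ne0$ and $t\mapsto f(te-x)$ is real-rooted for every $x\in\RR^n$. The roots are the \emph{eigenvalues} of $x$, and the number of zero eigenvalues is its \emph{multiplicity}. The points with nonnegative eigenvalues form a convex cone $\Lambda_+$. A hyperbolic program minimizes a linear form $\ell$ over an affine section of $\Lambda_+$ through its interior. According to recent preprints \cite{OAI}, such a cone need not be spectrahedral, or even a projection of a spectrahedral cone, so semidefinite duality does not cover these programs.

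Naldi and Plaumann \cite{NP} proved that a minimizer of multiplicity $m$ is a local minimizer of $\ell$ on the section of the real algebraic set $\Gamma_m$ of points of multiplicity at least $m$. They derived an exact algorithm from the Lagrange equations of $\Gamma_m$, under a finiteness assumption, and named the absence of an explicit duality theory as a major obstacle. Their condition is not sufficient, and the Lagrange equations can fail at the minimizer (Example \ref{ex:triangle}). Later symbolic methods treat degenerate spectrahedra with a generic objective \cite{HNS}, or decompose singular loci recursively \cite{MM}. On the dual side, barrier gradients describe the interior of the dual cone \cite{Gul,LPV}. Saunderson \cite[\S7.1]{Sau} found a polynomial map whose image lies between this interior and the dual cone, and showed that the image can miss boundary points. But the linear form that certifies a minimizer always lies on the boundary.

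We now describe our results. They are stated in terms of the Wronskian map
\[
W_f=D_ef\cdot\nabla f-f\cdot\nabla D_ef,
\]
where $D_e$ is the derivative in direction $e$. Let the section be given by $a(x)=1$, with $a$ linear. Our main result (Theorem \ref{thm:main}) is that a feasible point $x^*$ of multiplicity $m$ is optimal \emph{if and only if} there are $k\le\min(m,n-1)$ and $v_1,\dots,v_k\in\RR^n$ such that the lowest nonzero coefficient of
\[
W_f\Big(x^*+\sum_{j=1}^k t^{2^k-2^{k-j}}v_j\Big)\in\RR^n[t]
\]
is a positive multiple of $\ell-\ell(x^*)a$. The vectors $v_j$ are subject to no inequalities. The same equations give a dual program that attains the optimal value even when the primal does not. It follows that, for densely encoded $f$, comparing the optimal value with a threshold is in $\mathrm{NP}\cap\mathrm{coNP}$ over the reals (Corollary \ref{cor:cert}).

The criterion can be checked from $O(nd^32^k)$ values of $f$. We prove that no other criterion does substantially better. For every $k$ there is an explicit program with $m=k$, $d=k+1$ and $n=k+2$ whose minimizer cannot be certified from fewer than $2^{k+1}/(k+2)$ values of $f$, wherever they are taken (Theorem \ref{thm:lower}). Finally, we remove the finiteness assumption from the algorithm of \cite{NP}. If the data are rational, the optimal set is bounded and $m$ is the largest multiplicity on it, then some minimizer of multiplicity $m$ has algebraic degree at most $(d-m+1)^{n-1}$ (Theorem \ref{thm:degree}). General bounds for degenerate polynomial optimization are of order $(2d)^{n-1}$ \cite{JPT}, and for generic data the number of critical points is $d(d-1)^{n-2}$ \cite{NR}.

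Several ingredients are known. The positivity of $W_f$ appears in \cite{KPV}, and the description of tangent cones by localization in \cite{SC}. Our chain of localizations is facial reduction \cite{BW} applied to the dual cone. Exponents that double along such a chain are familiar in semidefinite programming \cite{Stu,PT}. The lower bound uses an operator modelled on Nuij's smoothing \cite{Nui}, and a dimension count related to the method of partial derivatives \cite{NW}. As in \cite{NP}, all our programs have an interior point; we do not treat weak infeasibility.

The paper is organized as follows. Section \ref{sec:prelim} collects the facts we need about hyperbolic polynomials. Section \ref{sec:mult} studies $f$ along arcs that end at a multiple point, and describes the dual cone exactly. Section \ref{sec:hp} contains the optimality criterion, the lower bound, the algorithm and two examples.

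\section{Preliminaries}\label{sec:prelim}

The direction $e$ is fixed throughout. Hyperbolic forms have positive degree and are normalized by $f(e)>0$. We identify a linear form with its gradient. The eigenvalues of $x$ depend continuously on $x$ and are $O(\|x\|)$. We write $\lmin(x;f)$ for the smallest one, and put
\[
\Lambda_{++}(f)=\{x:\lmin(x;f)>0\},\qquad \Lambda_+(f)=\{x:\lmin(x;f)\ge0\}.
\]
Both are convex cones, and the first is the interior of the second \cite{Gar,Ren}. The \emph{dual cone} $\Lambda^*(f)$ consists of the linear forms that are nonnegative on $\Lambda_+(f)$. The subspace $\Lambda_0(f)=\Lambda_+(f)\cap-\Lambda_+(f)$ consists of the points all of whose eigenvalues vanish.

\begin{theorem}[Helton--Vinnikov \cite{HV}, Lewis--Parrilo--Ramana \cite{LPR}]\label{thm:HV}
Let $f$ be hyperbolic of degree $d$ and let $x,h\in\RR^n$. There are real symmetric $d\times d$ matrices $X,H$ such that
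\[
f(\alpha e+\beta x+\delta h)=f(e)\det(\alpha I+\beta X+\delta H)\qquad\text{for all }\alpha,\beta,\delta\in\RR.
\]
\end{theorem}

The eigenvalues of $X$ and $H$ are those of $x$ and $h$. If $h\in\Lambda_0(f)$ then $H=0$, so $f$ is invariant under translation by $\Lambda_0(f)$. These matrices are used only in proofs.

The first part of the next lemma is contained in \cite{KPV}. The second is a variant of the argument in \cite[\S7.1]{Sau}.

\begin{lemma}\label{lem:W}
Let $f$ be hyperbolic.
\begin{enumerate}
\item $W_f(x)\in\Lambda^*(f)$ for every $x\in\RR^n$.
\item If $y\in\Lambda^*(f)$ is positive on $\Lambda_+(f)\setminus\Lambda_0(f)$, then $W_f(v)=f(v)^2y$ for some $v\in\Lambda_{++}(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Where $f\ne0$ we have $W_f=-f^2\,\nabla(D_ef/f)$, and $D_ef/f$ is the sum of the reciprocals of the eigenvalues. Let $h\in\Lambda_+(f)$ and $f(x)\ne0$. With $X$ and $H\succeq0$ as in Theorem \ref{thm:HV}, the value of $W_f(x)$ at $h$ is $f(x)^2\tr(X^{-1}HX^{-1})\ge0$. This gives (1) by continuity.

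For (2), consider $y+D_ef/f$ on $\Lambda_{++}(f)$. Both terms are nonnegative and invariant under $\Lambda_0(f)$. Modulo this subspace, $y$ has compact sublevel sets in $\Lambda_+(f)$, and $D_ef/f$ tends to infinity at the boundary. So the sum has a minimizer $v$, and there $y=W_f(v)/f(v)^2$.
\end{proof}

\section{Multiplicities along arcs}\label{sec:mult}

Let $x\in\Lambda_+(f)$ have multiplicity $m\ge1$. The \emph{localization} $f_x$ is the homogeneous part of degree $m$ of $h\mapsto f(x+h)$. Parts (1) and (3) below are known \cite{SC}. Part (2) says how close to the boundary of its cone $f_x$ remains a good approximation of $f$.

\begin{lemma}\label{lem:loc}
With this notation, the following hold.
\begin{enumerate}
\item $f_x$ is hyperbolic, $\Lambda_+(f)\subset\Lambda_+(f_x)$, and $x\in\Lambda_0(f_x)$.
\item Let $h=h(t)\in\Lambda_{++}(f_x)$ and $\lambda=\lmin(h;f_x)$, and suppose that $\|h\|^2=o(\lambda)$ as $t\to0^+$. Then $f(x+h)/f_x(h)\to1$, and $\lmin(x+h;f)\ge\lambda/2$ for small $t$.
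\item If $y\in\Lambda^*(f)$ and $y(x)=0$, then $y\in\Lambda^*(f_x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $h$, take $X,H$ as in Theorem \ref{thm:HV}. After an orthogonal change of basis, $X=\diag(X_1,0)$, where $X_1\succ0$ is the diagonal matrix of the nonzero eigenvalues of $x$. In particular $X_1$ does not depend on $h$. Split $H$ into corresponding blocks $H_{ij}$, so that $H_{22}$ has size $m$. Extracting the coefficient of $s^m$ in $f(x+s(\alpha e+\beta x+h))$ gives
\[
f_x(\alpha e+\beta x+h)=f(e)\det X_1\cdot\det(\alpha I+H_{22}).
\]
Thus $f_x(e)>0$, and the eigenvalues of $\beta x+h$ with respect to $f_x$ are those of $H_{22}$. This proves (1).

In (2) we have $\lambda\le\|H\|=O(\|h\|)$, so $h\to0$. For $\alpha\in\{0,\lambda/2\}$, the upper left block of $X+H-\alpha I$ therefore tends to $X_1$. Its Schur complement is
\[
H_{22}-\alpha I+O(\|h\|^2)=H_{22}-\alpha I+o(\lambda).
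\]
For $\alpha=\lambda/2$ this is eventually positive definite, which gives the eigenvalue bound. For $\alpha=0$ it equals $H_{22}(I+o(1))$, and taking determinants gives the limit.

For (3), let $h\in\Lambda_{++}(f_x)$. Part (2), applied to $th$, shows that $x+th\in\Lambda_+(f)$ for small $t>0$. Hence $y(h)\ge0$.
\end{proof}

We call
\begin{equation}\label{eq:arc}
\gamma(t)=\sum_{j=0}^k t^{2^k-2^{k-j}}v_j\qquad(v_0,\dots,v_k\in\RR^n)
\end{equation}
a \emph{dyadic arc of length $k$}. It has degree at most $2^k-1$. One such arc carries out $k$ successive localizations.

\begin{lemma}\label{lem:chain}
Put $f_0=f$. For $0\le j<k$, let $v_j$ be a boundary point of $\Lambda_+(f_j)$ and put $f_{j+1}=(f_j)_{v_j}$. Let $\gamma_v$ be the arc \eqref{eq:arc} with $v_k=v$. Then there is an integer $N$ such that
\[
\lim_{t\to0^+}t^{-N}W_f(\gamma_v(t))=W_{f_k}(v)\qquad\text{for all }v\in\RR^n.
\]
\end{lemma}

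\begin{proof}
First let $v\in\Lambda_{++}(f_k)$. Put $b_j=2^{k-j-1}$ and
\[
z_k=v,\quad z_j=v_j+t^{b_j}z_{j+1},\qquad \nu_k=0,\quad \nu_j=\nu_{j+1}+b_j\deg f_{j+1}.
\]
Then $z_0=\gamma_v(t)$. We claim that there are constants $c_j>0$ such that, as $t\to0^+$,
\[
\lmin(z_j;f_j)\ge c_j\,t^{2^{k-j}-1}\qquad\text{and}\qquad t^{-\nu_j}f_j(z_j)\to f_k(v).
\]
This is clear for $j=k$. Suppose it holds for $j+1$, and put $h=t^{b_j}z_{j+1}$. Then $\lmin(h;f_{j+1})\ge c_{j+1}t^{2b_j-1}$, whereas $\|h\|^2=O(t^{2b_j})$. So Lemma \ref{lem:loc}(2) applies to $f_j$ at $v_j$, and gives the claim for $j$.

The polynomials $\Phi_t(v)=t^{-\nu_0}f(\gamma_v(t))$ have degree at most $d$ in $v$, and converge pointwise to $f_k$ on an open set. Hence they converge coefficientwise, and $W_{\Phi_t}\to W_{f_k}$ everywhere. By the chain rule, $W_{\Phi_t}(v)=t^{2(2^k-1)-2\nu_0}W_f(\gamma_v(t))$.
\end{proof}

We say that a polynomial arc $\gamma\in\RR^n[t]$ \emph{represents} a nonzero linear form $y$ if
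\begin{equation}\label{eq:rep}
z^2\,W_f(\gamma(t))\equiv t^Ny\pmod{t^{N+1}}
\end{equation}
for some $z\in\RR$ and some integer $N\ge0$. Necessarily $N\le(2d-2)\deg\gamma$.

\begin{proposition}\label{prop:dual}
Let $y$ be a nonzero linear form.
\begin{enumerate}
\item If some polynomial arc represents $y$, then $y\in\Lambda^*(f)$.
\item If $y\in\Lambda^*(f)$, then a dyadic arc of length $k\le\min(d,n)-1$ represents $y$.
\item If $y\in\Lambda^*(f)$ vanishes at a nonzero point $x\in\Lambda_+(f)$, then a dyadic arc with $v_0=x$ and $1\le k\le\min(\mult(x),n-1)$ represents $y$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (1) follows from Lemma \ref{lem:W}(1), since $\Lambda^*(f)$ is a closed cone.

For (2), start with $f_0=f$, and suppose that $f_j$ has been defined with $y\in\Lambda^*(f_j)$. If $y$ is positive on $\Lambda_+(f_j)\setminus\Lambda_0(f_j)$, put $k=j$ and stop. Otherwise choose $v_j$ in this set with $y(v_j)=0$. As $y\ne0$, the point $v_j$ lies on the boundary. Put $f_{j+1}=(f_j)_{v_j}$. Then $y\in\Lambda^*(f_{j+1})$ by Lemma \ref{lem:loc}(3).

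The point $v_j$ has both a zero and a nonzero eigenvalue, so $1\le\deg f_{j+1}<\deg f_j$. The process therefore stops with $k\le d-1$. By Lemma \ref{lem:loc}(1), the subspace $\Lambda_0(f_j)$ contains $v_0,\dots,v_{j-1}$, and it does not contain $v_j$. So $v_0,\dots,v_{k-1}$ are linearly independent vectors in $\ker y$, and $k\le n-1$. Lemma \ref{lem:W}(2) provides $v_k$ such that $W_{f_k}(v_k)$ is a positive multiple of $y$. Lemma \ref{lem:chain} now gives \eqref{eq:rep}.

For (3), take $v_0=x$ in the first step and continue in the same way. Then $\deg f_1=\mult(x)$, so $k\le\mult(x)$. The independence argument still applies because $x\ne0$.
\end{proof}

\section{Hyperbolic programming}\label{sec:hp}

Let $f$ be hyperbolic of degree $d$ in $n$ variables. Let $\ell$ and $a$ be linearly independent linear forms with $a(e)>0$. We consider the program
\begin{equation}\label{HP}
\boxed{\begin{aligned}\ell^*=\inf\ \ &\ell(x)\\ \text{s.t.}\ \ &x\in\Lambda_+(f),\quad a(x)=1.\end{aligned}}
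\end{equation}
The programs of \cite{NP} are those with $a(x)=e^Tx$. The feasible set may be unbounded, and $f$ may have arbitrary singularities.

\begin{theorem}\label{thm:main}
A feasible point $x^*$ of multiplicity $m$ is a minimizer of \eqref{HP} if and only if, for some integers $1\le k\le\min(m,n-1)$ and $N\ge0$, the equations
\begin{equation}\label{eq:system}
z^2\,W_f\Big(x^*+\sum_{j=1}^k t^{2^k-2^{k-j}}v_j\Big)\equiv t^N\big(\ell-\ell(x^*)a\big)\pmod{t^{N+1}}
\end{equation}
have a real solution $(z,v_1,\dots,v_k)$. Moreover, whether or not a minimizer exists,
\[
\ell^*=\max\{\theta:\ \ell-\theta a\text{ is represented by a dyadic arc of length}<\min(d,n)\},
\]
where the set is empty exactly when $\ell^*=-\infty$.
\end{theorem}

\begin{proof}
If $\ell-\theta a\in\Lambda^*(f)$, then clearly $\theta\le\ell^*$. The point $e/a(e)$ is strictly feasible, so conic duality gives $\ell-\ell^*a\in\Lambda^*(f)$ whenever $\ell^*$ is finite. The formula for $\ell^*$ now follows from Proposition \ref{prop:dual}(1) and (2).

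It also follows that $x^*$ is a minimizer if and only if the nonzero form $y=\ell-\ell(x^*)a$ lies in $\Lambda^*(f)$. Since $y(x^*)=0$ and $x^*\ne0$, Proposition \ref{prop:dual}(1) and (3) show that this is equivalent to \eqref{eq:system}.
\end{proof}

If $y$ lies in the relative interior of $\Lambda^*(f_{x^*})$, which is the condition of strict complementarity, the construction stops at $k=1$ and the arc is a line.

To compare \eqref{eq:system} with other possible criteria, we measure how much of $f$ it uses. Say that a finite set $S\subset\RR^n$ \emph{certifies} the minimizer $x^*$ if $x^*$ remains a minimizer whenever $f$ is replaced by a form of degree $d$ that is hyperbolic with respect to $e$ and agrees with $f$ on $S$.

\begin{corollary}\label{cor:cert}
Every minimizer of multiplicity $m$ is certified by $O(nd^3\,2^{\min(m,n-1)})$ points. If $f$ is given by its full list of coefficients and is promised to be hyperbolic, then deciding whether $\ell^*\ge\theta$ is in $\mathrm{NP}\cap\mathrm{coNP}$ in the Blum--Shub--Smale model over $\RR$.
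\end{corollary}

\begin{proof}
Let $\gamma$ be a polynomial arc and let $\xi_1,\dots,\xi_n$ be the standard basis. The $n$ polynomials $f(\gamma(t)+\alpha e+\beta\xi_i)$ in $(t,\alpha,\beta)$ can be interpolated from
\begin{equation}\label{eq:count}
n(d+1)^2(d\deg\gamma+1)
\end{equation}
values of $f$. They determine $W_f(\gamma(t))$ and the eigenvalues of $\gamma(0)$. Applied to the arc in \eqref{eq:system}, this proves the first assertion.

The input has $\binom{n+d-1}{d}\ge2^{\min(d,n-1)}$ coefficients. So \eqref{eq:rep} can be checked in polynomial time for dyadic arcs of length less than $\min(d,n)$. A witness for $\ell^*\ge\theta$ consists of a number $\theta'\ge\theta$ and such an arc representing $\ell-\theta'a$. A witness for $\ell^*<\theta$ is a point $x$ with $a(x)=1$ and $\ell(x)<\theta$ for which $f(x+te)$ has nonnegative coefficients.
\end{proof}

\subsection{A matching lower bound}

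Fix $k\ge1$. We work in $n=k+2$ variables $(s,u)=(s,u_0,\dots,u_k)$, with $e=(1,0,\dots,0)$. Put $\rho_j=(u_0^2+\dots+u_j^2)^{1/2}$ and
\begin{equation}\label{eq:F}
F_0=s,\qquad F_j=(s+u_j)F_{j-1}-\rho_{j-1}^2\,\partial_sF_{j-1}\qquad(1\le j\le k).
\end{equation}
Then $F_j$ is a form of degree $j+1$ in $s,u_0,\dots,u_j$, monic in $s$.

Order monomials lexicographically, with $u_k>\dots>u_0$. Call a form $P\in\RR[u]$ of degree $k+1$ \emph{admissible} if it has degree at most $2$ in each variable and its leading term is $u_ku_{k-1}\cdots u_0$. For such a form put $P_k=P$ and write
\[
P_j=u_jP_{j-1}+E_j,\qquad P_{j-1},E_j\in\RR[u_0,\dots,u_{j-1}].
\]
This is possible because, by descending induction, $P_j$ has leading term $u_j\cdots u_0$ and hence has degree one in $u_j$. In particular $P_0=u_0$. The main point is that $F_k$, although very singular, stays hyperbolic when moved in any admissible direction.

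\begin{lemma}\label{lem:perturb}
Let $P$ be admissible and put $G_j=F_j+\eps P_j$. There is $\eps_0>0$ such that the following holds for $0\le\eps\le\eps_0$ and every real $u$ with $u_0\ne0$. We have $G_j=\det(sI+A_j)$, where $A_0=(\eps u_0)$ and, for $j\ge1$,
\[
A_j=\begin{pmatrix}\diag(\mu_1,\dots,\mu_j)&b\\ b^T&u_j+\beta\end{pmatrix}.
\]
Here $\mu_1,\dots,\mu_j$ are the eigenvalues of $A_{j-1}$, and $b\in\RR^j$ and $\beta\in\RR$ do not depend on $u_j,\dots,u_k$. In particular $F_k+\eps P$ is hyperbolic.
\end{lemma}

\begin{proof}
For $0\le q\le2j$, let $\Pi_{j,q}$ be the product of the first $q$ terms of the nonincreasing positive sequence
\[
\rho_{j-1},\ \rho_{j-1},\ \rho_{j-2},\ \rho_{j-2},\ \dots,\ \rho_0,\ \rho_0 .
\]
Thus $\Pi_{j,0}=1$, and $\Pi_{j,q}=\rho_{j-1}^2\Pi_{j-1,q-2}$ for $q\ge2$. Let $M_{j,q}(s)$ be the product of the $q$ largest singular values of $sI+A_j$. We construct $A_j$ by induction, and prove at the same time that its eigenvalues are distinct and that
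\begin{equation}\label{eq:sep}
M_{j,q}(s)\ge2^{-q/2}\,\Pi_{j,q}\qquad(s\in\RR,\ 0\le q\le j).
\end{equation}
The case $j=0$ is trivial. Below, $C$ denotes constants that depend only on $k$ and $P$, and $\eps\le1$.

Let $j\ge1$. Since $P_{j-1}$ does not involve $s$, the recurrence \eqref{eq:F} gives
\[
G_j=(s+u_j)G_{j-1}-R,\qquad R=\rho_{j-1}^2\,\partial_sG_{j-1}+\eps\,(sP_{j-1}-E_j).
\]
By induction $G_{j-1}=\prod_{i=1}^j(s+\mu_i)$ has simple real roots. As $\deg_sR\le j$, we obtain
\begin{equation}\label{eq:pf}
\frac{G_j}{G_{j-1}}=s+u_j+\beta-\sum_{i=1}^j\frac{c_i}{s+\mu_i},\qquad c_i=\frac{R}{\partial_sG_{j-1}}\bigg|_{s=-\mu_i},
\end{equation}
where $\beta$ and the $c_i$ are real and do not depend on $u_j,\dots,u_k$.

We estimate $c_i$. At $s=-\mu_i$ we have $|\partial_sG_{j-1}|=M_{j-1,j-1}(s)$, so \eqref{eq:sep} gives
\[
\rho_{j-1}^2\,|\partial_sG_{j-1}|\ge2^{-j/2}\,\Pi_{j,j+1}.
\]
Also $|\mu_i|\le C\rho_{j-1}$, because $G_{j-1}$ is a form in $s,u_0,\dots,u_{j-1}$ that is monic in $s$ and has bounded coefficients. Now $E_j$ and $P_{j-1}$ have degree at most two in each variable, and $P_{j-1}$ has degree one in $u_{j-1}$. Hence every monomial of $E_j$, and $\rho_{j-1}$ times every monomial of $P_{j-1}$, is bounded by a product of $j+1$ of the numbers $\rho_0,\dots,\rho_{j-1}$, each taken at most twice. Any such product is at most $\Pi_{j,j+1}$. Therefore, at $s=-\mu_i$,
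\[
|sP_{j-1}-E_j|\le C\,\Pi_{j,j+1}.
\]
For $\eps$ below a threshold independent of $u$, the last two displays give $c_i\ge\rho_{j-1}^2/2$.

Put $b_i=\sqrt{c_i}$. Then \eqref{eq:pf} says that $G_j=\det(sI+A_j)$. The right side of \eqref{eq:pf} runs from $-\infty$ to $+\infty$ on each of the $j+1$ intervals cut out by its poles, so the eigenvalues of $A_j$ are distinct.

It remains to prove \eqref{eq:sep}. The number $M_{j,q}(s)$ is the operator norm of $\bigwedge^q(sI+A_j)$, so it bounds the absolute value of every $q\times q$ minor. For $q=1$ use the entry $b_1\ge\rho_{j-1}/\sqrt2$. For $2\le q\le j$, let $J$ index the $q-2$ largest of the numbers $|s+\mu_i|$, and choose distinct $i',i''\in\{1,\dots,j\}\setminus J$. Consider the submatrix with rows $J\cup\{i',j+1\}$ and columns $J\cup\{i'',j+1\}$. Its row $i'$ has the single nonzero entry $b_{i'}$, and its column $i''$ has the single nonzero entry $b_{i''}$. So its determinant has absolute value
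\[
b_{i'}b_{i''}\prod_{i\in J}|s+\mu_i|\ \ge\ \tfrac12\rho_{j-1}^2M_{j-1,q-2}(s)\ \ge\ 2^{-q/2}\,\Pi_{j,q}.
\]
This completes the induction. Finally, $G_k$ is monic and real-rooted in $s$ when $u_0\ne0$, hence for all $u$ by continuity.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider \eqref{HP} with $f=F_k$, $\ell=s$ and $a=(k+1)s+u_1+\dots+u_k$. The point $x^*=(0,\dots,0,1)$ is a minimizer of multiplicity $k$. Every set that certifies $x^*$ has at least
\[
\binom{k+1}{\lfloor(k+1)/2\rfloor}\ \ge\ \frac{2^{k+1}}{k+2}
\]
points.
\end{theorem}

\begin{proof}
Lemma \ref{lem:perturb} with $\eps=0$ shows that $F_k$ is hyperbolic. From $F_k(x^*+te)=(t+1)t^k$ we see that $x^*$ is feasible and has multiplicity $k$. If $sI+A_j\succ0$, then $sI+A_{j-1}\succ0$. So every point of $\Lambda_{++}(F_k)$ with $u_0\ne0$ has $s>0$. These points are dense in $\Lambda_+(F_k)$, and hence $\ell^*=0=\ell(x^*)$.

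Put $q=\lfloor(k+1)/2\rfloor$, and let $S$ have fewer than $\binom{k+1}{q}$ points. Some nonzero linear combination $Q$ of the squarefree monomials of degree $q$ in $u_0,\dots,u_k$ vanishes on $S$. Scale $Q$ so that its leading term is $\prod_{i\in J}u_i$ for some $J$. Then
\[
P=Q\cdot\prod_{i\notin J}u_i
\]
is admissible and vanishes on $S$. For small $\eps>0$, the form $\tilde f=F_k+\eps P$ is hyperbolic by Lemma \ref{lem:perturb}, and it agrees with $F_k$ on $S$.

Take $u_0=1$ and $s=-\eps/2$, so that $sI+A_0\succ0$. Choosing $u_1,\dots,u_k$ successively, each positive and large enough, we obtain $sI+A_j\succ0$ for all $j$ and $a(s,u)>0$. After scaling, this is a feasible point for $\tilde f$ with $\ell<0$. So $S$ does not certify $x^*$.
\end{proof}

By \eqref{eq:count}, every polynomial arc that represents $\ell$ for this program has degree at least $2^k/k^{O(1)}$. So the base $2$ in Theorem \ref{thm:main} cannot be lowered. A derivative of bounded order at a point, or the restriction of $f$ to a subspace of bounded dimension, is determined by polynomially many values. Polynomially many such data, for instance determinantal representations of ternary restrictions, therefore do not suffice either. The theorem does not apply to verifiers that inspect a formula or circuit for $f$.

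\subsection{Computing a minimizer}

Suppose now that $f,e,\ell,a$ are rational and $a(e)=1$. Choose rational affine coordinates $w=(w_1,\dots,w_{n-1})$ on $\{a=1\}$ with origin $e$. For $1\le m\le d$, consider the following system in $(\eps,w)$, with gradients taken in $w$:
\begin{equation}\label{eq:crit}
\begin{aligned}
&f\,\nabla\ell=\eps\,\nabla f&&\text{if }m=1,\\
&\nabla g_\eps=0,\quad\text{where }g_\eps=D_e^{m-2}f-\eps\ell+\eps^2\textstyle\sum_iw_i^{d-m+2},&&\text{if }m\ge2.
\end{aligned}
\end{equation}
It has $n-1$ equations, each of degree at most $d-m+1$ in $w$. Let $\mathcal C_m$ be the union of the one-dimensional components of its complex zero set on which $\eps$ is not constant, and let $Z_m$ be the fibre of $\mathcal C_m$ over $\eps=0$. This set is defined over $\QQ$. A general fibre of $\mathcal C_m$ consists of isolated solutions and $\eps$ is an open map on $\mathcal C_m$, so B\'ezout's inequality gives
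\[
|Z_m|\le(d-m+1)^{n-1}.
\]
All components of the zero set have dimension at least one. Hence a solution that is isolated for its value of $\eps$ lies on $\mathcal C_m$, and every limit of such solutions as $\eps\to0$ lies in $Z_m$.

\begin{theorem}\label{thm:degree}
Suppose that the set of minimizers of \eqref{HP} is nonempty and bounded, and let $m$ be the largest multiplicity on it. Then $Z_m$ contains a minimizer of multiplicity $m$. Its coordinates generate a number field of degree at most $(d-m+1)^{n-1}$.
\end{theorem}

\begin{proof}
The second assertion follows from the first, because $Z_m$ is stable under Galois conjugation. Minimizers lie on the boundary, so $m\ge1$.

\emph{Case $m=1$.} Since the optimal set is bounded, $\ell$ grows at least linearly on the feasible set, and $\Lambda_0(f)\cap\ker a=0$. So for $\eps>0$ the function $\ell-\eps\log f$ has a minimizer among the strictly feasible points. Its Hessian in a nonzero direction $h\in\ker a$ is $\eps\tr(X^{-1}HX^{-1}H)>0$, in the notation of Theorem \ref{thm:HV}. This minimizer is therefore an isolated solution of \eqref{eq:crit}. These points form the central path, which accumulates at a minimizer of \eqref{HP} as $\eps\to0^+$.

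\emph{Case $m\ge2$.} Let $K$ be the compact set of minimizers of multiplicity $m$. By Rolle's theorem, $g=D_e^{m-2}f$ is hyperbolic, and with respect to $g$ each point of $K$ has two zero eigenvalues and $d-m$ positive ones. A multiple root of the derivative of a real-rooted polynomial is a root of the polynomial itself. So a point of multiplicity $2$ for $g$ has multiplicity $m$ for $f$. Near $K$ such a point is feasible, because $d-m$ of its eigenvalues with respect to $f$ remain positive. This last observation is the one on which \cite{NP} rests.

Write points of $\{a=1\}$ as $e+r\omega$, with $r>0$ and $\omega$ in the unit sphere of $\ker a$. The polynomial $r\mapsto g(e+r\omega)$ is real-rooted. If $\omega$ is the direction of a point of $K$, its smallest positive root is double and its second derivative there is positive. Hence there are a compact neighbourhood $\Omega$ of these directions and constants $\delta,c>0$ with the following property. For $\omega\in\Omega$, the two smallest positive roots $r_1\le r_2$ differ by at most $\delta/2$, and $\partial_r^2g\ge c$ on $J_\omega=[r_1-\delta,r_1+\delta]\subset(0,\infty)$.

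Let $x(\omega)$ be the point at which $g$ attains its minimum over $r\in J_\omega$. It depends continuously on $\omega$. We have $g(x(\omega))\le0$, with equality exactly when $r_1=r_2$. For $\Omega$ small enough, equality thus implies that $x(\omega)$ is feasible of multiplicity $m$.

For small $\eps>0$, the minimum of $g_\eps$ over $J_\omega$ is nondegenerate, and is attained at an interior point within $O(\eps)$ of $x(\omega)$. Its value $\psi_\eps(\omega)$ is differentiable in $\omega$, and uniformly on $\Omega$ we have
\[
\psi_\eps(\omega)=g(x(\omega))-\eps\,\ell(x(\omega))+O(\eps^2).
\]
Let $\omega_\eps$ maximize $\psi_\eps$ on $\Omega$. Comparison with the direction of a point of $K$ gives
\[
g(x(\omega_\eps))-\eps\,\ell(x(\omega_\eps))\ge-\eps\,\ell^*-O(\eps^2).
\]
Since $g(x(\omega_\eps))\le0$, it follows that $g(x(\omega_\eps))\to0$ and $\ell(x(\omega_\eps))\le\ell^*+O(\eps)$. So every accumulation point of $x(\omega_\eps)$ lies in $K$. In particular $\omega_\eps$ is interior to $\Omega$ for small $\eps$, and it yields a critical point of $g_\eps$ within $O(\eps)$ of $x(\omega_\eps)$.

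These critical points are isolated for all but finitely many $\eps$. Indeed, the resultant of the parts of degree $d-m+1$ of the equations $\nabla g_\eps=0$ is a polynomial in $\eps$. It is nonzero, because these parts, divided by $\eps^2$, tend to nonzero multiples of $w_i^{d-m+1}$ as $\eps\to\infty$. Hence $Z_m$ meets $K$.
\end{proof}

This gives the following exact algorithm for every program with a nonempty bounded optimal set.
\begin{enumerate}
\item For $m=1,\dots,d$, compute a rational parametrization of $Z_m$ by elimination.
\item Keep the real points $x$ for which $f(x+te)$ has nonnegative coefficients.
\item Among those with the smallest value of $\ell$, return one of largest multiplicity.
\end{enumerate}
A real solution of \eqref{eq:system} then certifies that the output is optimal, independently of how it was found. The proof for $m\ge2$ also applies to $\ell=0$ when the feasible set is bounded. In that case it solves the maximal multiplicity problem of \cite{NP}, with the same degree bound.

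\subsection{Examples}

\begin{example}[Triangle]\label{ex:triangle}
Let $f=x_1x_2x_3$, $e=(1,1,1)$, $a=x_1+x_2+x_3$ and $\ell=x_1+2x_2$. The section of $\Gamma_2$ consists of the three vertices. Each is a local minimizer on this finite set, but only $x^*=(0,0,1)$ is optimal. The equations of $\Gamma_2$ used in \cite{NP} are $f$ and $x_1x_2+x_1x_3+x_2x_3$. Their gradients at $x^*$ are $0$ and $(1,1,0)$, so $\nabla\ell$ is not a combination of these gradients and $e$. On the other hand, $W_f=(x_2^2x_3^2,\,x_1^2x_3^2,\,x_1^2x_2^2)$, and
\[
W_f\big(x^*+t(\sqrt2,1,0)\big)=t^2(1,2,0)+t^4(0,0,2).
\]
This solves \eqref{eq:system} with $k=1$. \hfill$\blacksquare$
\end{example}

\begin{example}[The extremal programs]
In Theorem \ref{thm:lower}, the localization of $F_j$ at the unit vector of $u_j$ is $F_{j-1}$, and $W_{F_0}=\ell$. By Lemma \ref{lem:chain}, the dyadic arc
\[
s=t^{2^k-1},\qquad u_0=0,\qquad u_j=t^{2^k-2^j}\quad(1\le j\le k)
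\]
solves \eqref{eq:system}. For $k=2$ the polynomial is the cubic
\[
F_2=(s+u_2)(s^2+su_1-u_0^2)-(u_0^2+u_1^2)(2s+u_1),
\]
and $W_{F_2}(t^3,0,t^2,1)=t^4(1,0,0,0)+O(t^5)$. \hfill$\blacksquare$
\end{example}

\begin{thebibliography}{99}

\bibitem{BW} J.~M. Borwein and H.~Wolkowicz, \emph{Regularizing the abstract convex program}, J. Math. Anal. Appl. 83 (1981).

\bibitem{Gar} L.~G{\aa}rding, \emph{An inequality for hyperbolic polynomials}, J. Math. Mech. 8 (1959).

\bibitem{Gul} O.~G\"uler, \emph{Hyperbolic polynomials and interior point methods for convex programming}, Math. Oper. Res. 22 (1997).

\bibitem{HV} J.~W. Helton and V.~Vinnikov, \emph{Linear matrix inequality representation of sets}, Comm. Pure Appl. Math. 60 (2007).

\bibitem{HNS} D.~Henrion, S.~Naldi and M.~Safey El Din, \emph{Exact algorithms for semidefinite programs with degenerate feasible set}, arXiv:1802.02834.

\bibitem{JPT} G.~Jeronimo, D.~Perrucci and E.~Tsigaridas, \emph{On the minimum of a polynomial function on a basic closed semialgebraic set and applications}, SIAM J. Optim. 23 (2013).

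\bibitem{KPV} M.~Kummer, D.~Plaumann and C.~Vinzant, \emph{Hyperbolic polynomials, interlacers, and sums of squares}, Math. Program. 153 (2015).

\bibitem{LPV} J.~Lee, D.~Papp and A.~Varga, \emph{Dual certificates of primal cone membership}, arXiv:2506.12256.

\bibitem{LPR} A.~S. Lewis, P.~A. Parrilo and M.~V. Ramana, \emph{The Lax conjecture is true}, Proc. Amer. Math. Soc. 133 (2005).

\bibitem{MM} N.~H.~A. Mai and V.~Magron, \emph{Sums of squares representations on singular loci}, arXiv:2303.05081.

\bibitem{NP} S.~Naldi and D.~Plaumann, \emph{Symbolic computation in hyperbolic programming}, arXiv:1612.07340.

\bibitem{NR} J.~Nie and K.~Ranestad, \emph{Algebraic degree of polynomial optimization}, SIAM J. Optim. 20 (2009).

\bibitem{NW} N.~Nisan and A.~Wigderson, \emph{Lower bounds on arithmetic circuits via partial derivatives}, Comput. Complexity 6 (1997).

\bibitem{Nui} W.~Nuij, \emph{A note on hyperbolic polynomials}, Math. Scand. 23 (1968).

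\bibitem{OAI} OpenAI, \emph{A nonspectrahedral hyperbolicity cone} and \emph{Hyperbolicity cones without semidefinite lifts}, preprints (2026), \url{github.com/openai/math}.

\bibitem{Pat} G.~Pataki, \emph{A combinatorial approach to Ramana's exact dual for semidefinite programming}, arXiv:2510.07271.

\bibitem{PT} G.~Pataki and A.~Touzov, \emph{How do exponential size solutions arise in semidefinite programming?}, SIAM J. Optim. 34 (2024).

\bibitem{Ram} M.~V. Ramana, \emph{An exact duality theory for semidefinite programming and its complexity implications}, Math. Program. 77 (1997).

\bibitem{Ren} J.~Renegar, \emph{Hyperbolic programs, and their derivative relaxations}, Found. Comput. Math. 6 (2006).

\bibitem{Sau} J.~Saunderson, \emph{Certifying polynomial nonnegativity via hyperbolic optimization}, arXiv:1904.00491.

\bibitem{SC} J.~Saunderson and V.~Chandrasekaran, \emph{Terracini convexity}, arXiv:2010.00805.

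\bibitem{Stu} J.~F. Sturm, \emph{Error bounds for linear matrix inequalities}, SIAM J. Optim. 10 (2000).

\end{thebibliography}

\end{document}
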